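# An Elementary Proof of the Optimal Rules for Secure Estimation under Causative Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sihag and Tajer characterized the procedures that minimize the largest conditional estimation cost over a family of attack models, subject to bounds on false alarms and misidentified attacks. Their main result states that Bayes estimators, combined with a deterministic test that selects the smallest of finitely many explicit scores, are optimal. This paper gives a short, self-contained proof. A proof along the known lines needs three separate tools: weak compactness for the existence of an optimal test, a duality theorem for the multipliers, and a purification theorem for removing randomization. We replace all three by one induction on the number of constraints, whose main step is the intermediate value theorem. The argument covers general non-negative costs and all feasible error levels, including those on the boundary. It also shows how tied scores must be read, and it corrects a side claim on the uniqueness of a root.

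## 1 Introduction

### 1.1 Motivation

A causative attack changes the statistical model on which an estimator relies. The statistician must then identify the model and estimate the parameter from the same data. Sihag and Tajer [1] formulated this task as a constrained optimization over estimators and randomized tests, and described its solution in closed form.

The form of the solution is easy to anticipate, because for fixed multipliers the Lagrangian can be minimized separately at each data point. The difficulty is to show that, for some multipliers, a deterministic pointwise minimizer satisfies the constraints and attains the optimal cost. This paper proves that fact directly.

### 1.2 Overview and Contributions

We prove the main result of [1], namely its Theorem 4, together with its Theorems 1–3, which supply the quantities in that statement. Theorem numbers and comments refer to the arXiv version. The separate low-complexity scheme of [1, Section 5] is not considered.

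The proof in [1] passes through a min–max interchange, a quasi-convex reformulation, and the pointwise minimization of a Lagrangian. It takes the following three facts for granted.

| Fact needed | Standard justification |
|---|---|
| An optimal test exists | Banach–Alaoglu theorem |
| There is no duality gap | Separation, Lagrange duality, or a minimax theorem |
| Some deterministic minimizer of the scores is optimal | Lyapunov's theorem, through Dvoretzky–Wald–Wolfowitz purification |

Here all three follow from Lemma 1. Its proof keeps a list of permitted decisions at each data point. The lists are shortened until a weighted combination of the constraints becomes tight. One constraint is then implied by the others and is removed. Besides the dominated and monotone convergence theorems, the proof uses only basic properties of continuous functions of finitely many variables. It uses none of the theorems in the table, and neither the min–max interchange nor quasi-convexity is needed.

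Two points in the wording of [1] require care. First, when scores tie, a suitable minimizer is optimal, but an arbitrary one need not be. Second, the optimal cost is always the smallest root of the auxiliary equation in [1, Theorem 3], but it need not be the only root. We prove uniqueness under two non-degeneracy conditions. Section 5 shows that these qualifications cannot be omitted.

### 1.3 Related Studies

The binary problem, with a parameter under one hypothesis only, was solved by Moustakides, Jajamovich, Tajer, and Wang [2]. Our treatment of the estimators is the argument of their Lemma 1. Replacing a maximum of ratios by a parametric family of linear inequalities is a standard device of fractional programming [3], [4], and we use it as in [1].

After this replacement, the problem is of the generalized Neyman–Pearson type studied by Dantzig and Wald [5]. Versions with several decisions appear in [6]–[8]. The closest short argument known to us is that of Chzhen, Hebiri, and Taturyan [8, Lemma 2.1]. It assumes integrable costs, invokes the Banach–Alaoglu theorem and Lagrange duality, and yields a randomized rule. A deterministic rule then requires the purification theorem of [9]. That theorem rests on Lyapunov's convexity theorem, whose usual short proof uses the Krein–Milman theorem [10].

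For integrable data, the statement of Lemma 1 follows from these classical results, and we do not claim it as new. The idea of reaching a boundary point and then descending to a face of lower dimension comes from the literature on Lyapunov's theorem and the bang-bang principle; see Olech [11] and Artstein [12]. The use of a tight inequality in the induction is also analogous to the Halmos–Vaughan proof of Hall's theorem [13]. Our contribution is to run such an induction on the dual inequalities of the secure estimation problem. In this way, the set of achievable performances never has to be shown convex or closed, or be separated from another set.

## 2 Data Model and Definitions

### 2.1 Attack Model

The parameter $X$ has prior density $\pi$. The data $\mathbf Y$ consist of $n$ samples in $\mathbb R^m$, and $y\in\mathbb R^{mn}$ denotes a realization. Under hypothesis $\mathsf H_i$, for $i\in\{0,\dots,T\}$, the data have conditional density $f_i(y\mid x)$ and marginal density
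$$f_i(y)\triangleq\int f_i(y\mid x)\pi(x)\,\mathrm dx .$$
Hypothesis $\mathsf H_0$ represents the absence of an attack, and the others represent the attack scenarios. Their prior probabilities are $\epsilon_0<1$ and $\epsilon_1,\dots,\epsilon_T$. We write $w_j\triangleq\epsilon_j/(1-\epsilon_0)$ for $j\ge1$. Integrals with no displayed variable are Lebesgue integrals in $y$.

### 2.2 Decision Cost Functions

A *test* is a measurable vector $\delta=(\delta_0,\dots,\delta_T)$ with $\delta_i\ge0$ and $\sum_i\delta_i=1$, where $\delta_i(y)$ is the probability of deciding $\mathsf H_i$. It is *deterministic* if its entries take only the values $0$ and $1$. Its error rates are
$$\mathsf P_{\sf md}(\delta)\triangleq\sum_{j=1}^T w_j\int(1-\delta_j)f_j,\qquad \mathsf P_{\sf fa}(\delta)\triangleq\int(1-\delta_0)f_0 .$$

Let $\mathsf C\ge0$ be a measurable cost function, and let $\mathbf U=(U_0,\dots,U_T)$ contain one estimator for each decision. Define
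$$J_i(\delta_i,U_i)\triangleq\frac{\mathbb E_i[\delta_i(\mathbf Y)\,\mathsf C(X,U_i(\mathbf Y))]}{\int\delta_if_i},\qquad J(\delta,\mathbf U)\triangleq\max_iJ_i(\delta_i,U_i).$$
We set $J_i=0$ when its denominator vanishes, as is implicit in the linearization in [1, Appendix B]. Remark 1 in Appendix D treats the alternative of excluding such tests.

The optimal posterior cost under $\mathsf H_i$, denoted by $\mathsf C^*_{{\rm p},i}$ in [1], is
$$c_i(y)\triangleq\inf_v\ \mathbb E_i[\mathsf C(X,v)\mid\mathbf Y=y].$$
As the formulas in [1] presuppose, this infimum is finite and is attained by a measurable Bayes estimator $\hat X_i(y)$. Where $f_i(y)=0$, the value of $c_i(y)$ plays no role. We write $\hat{\mathbf X}\triangleq(\hat X_0,\dots,\hat X_T)$.

We exclude the vacuous case in which $J(\delta,\mathbf U)=\infty$ for all $(\delta,\mathbf U)$. The Bayes risks $\int c_if_i$ need not be finite.

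## 3 Secure Parameter Estimation

For $\alpha,\beta\in(0,1]$, the secure estimation problem is
$$\mathcal P(\alpha,\beta)\triangleq\inf\{J(\delta,\mathbf U):\ \mathsf P_{\sf md}(\delta)\le\beta,\ \mathsf P_{\sf fa}(\delta)\le\alpha\},\tag{1}$$
with $\inf\emptyset=\infty$. A test is *feasible* if it meets both constraints. Taking $\alpha=1$ removes the false-alarm constraint. We denote by $\beta^*(\alpha)$ the infimum of $\mathsf P_{\sf md}$ over tests with $\mathsf P_{\sf fa}\le\alpha$.

For a target cost $u\ge0$, define the vector $r^u(\delta)$ by
$$r^u_i(\delta)\triangleq\int\delta_if_i\,(c_i-u)\quad(0\le i\le T),$$
$$r^u_{T+1}(\delta)\triangleq\mathsf P_{\sf md}(\delta)-\beta,\qquad r^u_{T+2}(\delta)\triangleq\mathsf P_{\sf fa}(\delta)-\alpha .$$
The auxiliary problem $\mathcal R(\alpha,\beta,u)$ of [1] minimizes $\gamma$ subject to $r^u_k(\delta)\le\gamma$ for all $k$. It is a convex program, since its objective and constraints are affine in $(\delta,\gamma)$. Its value is
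$$\mathcal R(u)\triangleq\inf_\delta\max_k r^u_k(\delta).\tag{2}$$

Let $\Delta$ be the set of probability vectors $\ell=(\ell_0,\dots,\ell_{T+2})$. For $\ell\in\Delta$, the *scores* of [1] are
$$A_i\triangleq\ell_if_i\,(c_i-u)+\ell_{T+1}\sum_{j\ge1,\,j\ne i}w_jf_j+\ell_{T+2}\,\mathbb 1_{\{i\ne0\}}f_0,\qquad 0\le i\le T,\tag{3}$$
and the Lagrange dual function of the auxiliary problem is
$$h_u(\ell)\triangleq\int\min_iA_i\;-\;\ell_{T+1}\beta-\ell_{T+2}\alpha .$$

## 4 Secure Parameter Estimation: Optimal Decision Rules

The estimators can be fixed first. The following theorem contains Theorems 1 and 2 of [1].

**Theorem 1 (Secure Estimators).** *For every test $\delta$, the estimator $\hat X_i$ minimizes $J_i(\delta_i,\cdot)$, and $\hat{\mathbf X}$ minimizes $J(\delta,\cdot)$. Hence (1) amounts to minimizing*
$$J(\delta,\hat{\mathbf X})=\max_i\frac{\int\delta_ic_if_i}{\int\delta_if_i}\tag{4}$$
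*over the feasible tests.*

*Proof:* See Appendix A.

The design of the test rests on one lemma. Let $a_0,\dots,a_T:\mathbb R^{mn}\to\mathbb R^d$ be measurable. A *list* $F$ assigns to each $y$ a non-empty set $F(y)\subseteq\{0,\dots,T\}$, such that each set $\{y:i\in F(y)\}$ is measurable. A *selection* from $F$ is a measurable function $D$ with $D(y)\in F(y)$, and $a_D$ denotes the function $y\mapsto a_{D(y)}(y)$. For $\ell\in\mathbb R^d$, let $\phi_F(\ell)$ be the function
$$y\mapsto\min_{i\in F(y)}\ell\cdot a_i(y).$$

**Lemma 1 (Selection).** *Let $I\subseteq\{1,\dots,d\}$ and $\Lambda_I\triangleq\{\ell\in\mathbb R^d:\ell_k\ge0\text{ for all }k\in I\}$. Suppose that*
$$\phi_F(\ell)\text{ is integrable and }\int\phi_F(\ell)\le0\qquad\text{for all }\ell\in\Lambda_I.\tag{5}$$
*Then there is a selection $D$ from $F$ such that $a_D$ is integrable and $z\triangleq\int a_D$ satisfies $z_k\le0$ for $k\in I$ and $z_k=0$ for $k\notin I$.*

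*Proof:* See Appendix B.

A single application of the lemma solves the auxiliary problem. The next theorem corresponds to Theorem 3 of [1].

**Theorem 2 (Optimal Cost).**

1. *For every $u\ge0$, we have $\mathcal R(u)=\max_{\ell\in\Delta}h_u(\ell)$, and a deterministic test attains the infimum in (2).*
2. *For every $u\ge0$, we have $\mathcal P(\alpha,\beta)\le u$ if and only if $\mathcal R(u)\le0$.*
3. *If $u^*\triangleq\mathcal P(\alpha,\beta)$ is finite, it is the smallest root of $\mathcal R$.*
4. *This root is unique if $\beta>\beta^*(\alpha)$ and some optimal test has all denominators in (4) positive.*

*Proof:* See Appendix C.

We can now state the main result, Theorem 4 of [1].

**Theorem 3 (Secure Detection Rules).** *Suppose that $u^*=\mathcal P(\alpha,\beta)$ is finite. Let $\ell$ be any maximizer of $h_{u^*}$ on $\Delta$, and form the scores (3) with this $\ell$ and $u=u^*$. Then (1) is solved by $\hat{\mathbf X}$ together with a deterministic test*
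$$\delta_i(y)=\mathbb 1_{\{i=i^*(y)\}},\qquad i^*(y)\in\operatorname*{argmin}_{0\le i\le T}A_i(y).\tag{6}$$
*Moreover, for almost every $y$, any given optimal test uses only decisions of minimal score. In particular, if the minimizer in (6) is almost surely unique under each hypothesis, then (6) determines the optimal test up to an event of probability zero.*

*Proof:* See Appendix D.

## 5 Case Studies: Ties and Multiple Roots

In both cases below, $T=m=n=1$, $X\sim\mathcal N(0,1)$, and the cost is the squared error.

### 5.1 Case 1: Error Levels on the Boundary

Let $Y$ be independent of $X$, and uniform on $[0,2]$ under $\mathsf H_0$ and on $[0,1]$ under $\mathsf H_1$. Then $c_0=c_1=1$, and
$$\mathsf P_{\sf md}=1-\int_0^1\delta_1,\qquad\mathsf P_{\sf fa}=\frac12\int_0^2\delta_1 .$$
Take $(\alpha,\beta)=(1/4,1/2)$. A test is feasible exactly when $\int_0^1\delta_1=1/2$ and $\int_1^2\delta_1=0$. Every such test is optimal, with $u^*=1$ and positive denominators.

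No test meets both error constraints strictly, so $\mathcal R(u)=0$ for all $u\ge1$. Thus the condition $\beta>\beta^*(\alpha)$ cannot be dropped from Theorem 2.

Both scores are constant on $[0,1]$, and optimal tests use both decisions there. By Theorem 3, the scores tie on this interval. Always resolving the tie in favor of the same hypothesis gives an infeasible test, whereas $\delta_1=\mathbb 1_{[0,1/2]}$ is optimal.

### 5.2 Case 2: An Unused Decision

Let $Y=X+N$, where $N$ is independent centered Gaussian noise with variance $1$ under $\mathsf H_0$ and $3$ under $\mathsf H_1$. Then $c_0=1/2$ and $c_1=3/4$. Take $\alpha=\beta=1$, so that $\beta>\beta^*(\alpha)=0$.

Always deciding $\mathsf H_0$ is optimal, and $u^*=1/2$. For $u\le3/4$, every test has $r^u_1\ge0$. Hence $\mathcal R$ vanishes on $[1/2,3/4]$, and the condition on the denominators cannot be dropped either.

## 6 Conclusion

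The optimal secure estimation rules of Sihag and Tajer follow from a pointwise comparison of posterior costs and one elementary selection lemma. The lemma turns the dual inequalities directly into a deterministic test that meets all the constraints. Existence, strong duality, and the removal of randomization are therefore obtained in the same step.

## Appendix A: Proof of Theorem 1

Conditioning on $\mathbf Y$ gives
$$\mathbb E_i[\delta_i(\mathbf Y)\mathsf C(X,U_i(\mathbf Y))]\ge\int\delta_ic_if_i,$$
with equality for $U_i=\hat X_i$. The denominator of $J_i$ does not involve $U_i$. Thus $\hat{\mathbf X}$ minimizes all the $J_i$ simultaneously, and so it minimizes their maximum. ∎

## Appendix B: Proof of Lemma 1

We use induction on $d$. For $d=0$, take $D(y)=\min F(y)$. Now let $d\ge1$.

**Step 1: Choose an integrable selection.** Let $G\subseteq\Lambda_I$ consist of all the unit vectors $e_k$, together with $-e_k$ for $k\notin I$. Let $\sigma\triangleq\sum_{v\in G}v\in\Lambda_I$, and let $B(y)$ be the smallest index minimizing $\sigma\cdot a_i(y)$ over $F(y)$. The functions $v\cdot a_B-\phi_F(v)$, for $v\in G$, are non-negative, and their sum $\phi_F(\sigma)-\sum_{v\in G}\phi_F(v)$ is integrable. Hence each of them is integrable, and so is $a_B$.

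Every $\ell$ in the compact set $S\triangleq\{\ell\in\Lambda_I:\|\ell\|_1=1\}$ is a convex combination of elements of $G$. This gives the integrable bounds
$$\min_{v\in G}\phi_F(v)\le\phi_F(\ell)\le\ell\cdot a_B\le\|a_B\|_\infty\qquad(\ell\in S),\tag{7}$$
where $\|\cdot\|_\infty$ is the maximum norm on $\mathbb R^d$.

**Step 2: Shorten the list until an inequality is tight.** Let $y_1$ be the first real coordinate of $y$. For $t\in[-\infty,\infty]$, define
$$F_t(y)\triangleq\begin{cases}\{B(y)\},&y_1\le t,\\ F(y),&y_1>t,\end{cases}\qquad g(t)\triangleq\max_{\ell\in S}\int\phi_{F_t}(\ell).$$
Hyperplanes have measure zero. By (7) and dominated convergence, the integral is therefore jointly continuous on the compact set $[-\infty,\infty]\times S$. Hence $g$ is continuous, and $g(-\infty)\le0$ by (5).

If $g(\infty)\le0$, then $v\cdot\int a_B\le0$ for all $v\in G$, and $D=B$ proves the lemma. Otherwise, the intermediate value theorem gives a $t$ with $g(t)=0$. By homogeneity, $F_t$ still satisfies (5). After replacing $F$ by $F_t$, we may thus assume that
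$$\int\phi_F(\lambda)=0\qquad\text{for some }\lambda\in S.\tag{8}$$

**Step 3: Keep only the minimizers for $\lambda$.** Define
$$F'(y)\triangleq\operatorname*{argmin}_{i\in F(y)}\lambda\cdot a_i(y),\qquad I'\triangleq\{k\in I:\lambda_k=0\}.$$
Fix $\ell\in\Lambda_{I'}$. Since $\lambda_k>0$ for $k\in I\setminus I'$, we have $\ell+s\lambda\in\Lambda_I$ for all large $s$. As $s\to\infty$, pointwise in $y$,
$$\phi_F(\ell+s\lambda)-s\,\phi_F(\lambda)=\min_{i\in F}\Big[\ell\cdot a_i+s\big(\lambda\cdot a_i-\phi_F(\lambda)\big)\Big]\ \uparrow\ \phi_{F'}(\ell),$$
because the coefficient of $s$ is zero for $i\in F'$ and positive for $i\in F\setminus F'$. For large $s$, the left side is integrable with non-positive integral, by (5) and (8). Monotone convergence shows that $(F',I')$ satisfies (5).

**Step 4: Remove one coordinate.** Choose $j$ with $\lambda_j\ne0$, and note that $j\notin I'$. Delete coordinate $j$ from all the $a_i$. By Step 3, restricted to vectors with $\ell_j=0$, the induction hypothesis applies to $(F',I')$. It gives a selection $D$ from $F'$ for which the coordinates $k\ne j$ of $a_D$ are integrable, with
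$$z_k\le0\quad(k\in I'),\qquad z_k=0\quad(k\notin I',\ k\ne j).$$
By the definition of $F'$, we have $\lambda\cdot a_D=\phi_F(\lambda)$. So coordinate $j$ of $a_D$ is also integrable, and $\lambda\cdot z=0$ by (8). For each $k\ne j$, either $\lambda_k=0$ or $z_k=0$. Therefore $z_j=0$. Since $I'\subseteq I$, the selection $D$ has the required properties. ∎

## Appendix C: Proof of Theorem 2

**Part 1.** With coordinates labeled $0,\dots,T+2$, put
$$b_i\triangleq f_i\,(c_i-u)\,e_i+\Big(\sum_{j\ge1,\,j\ne i}w_jf_j-\beta f_0\Big)e_{T+1}+\big(\mathbb 1_{\{i\ne0\}}-\alpha\big)f_0\,e_{T+2}.$$
Then $\ell\cdot b_i=A_i-(\ell_{T+1}\beta+\ell_{T+2}\alpha)f_0$, and
$$r^u(\delta)=\int\sum_i\delta_ib_i,\qquad h_u(\ell)=\int\min_i\ell\cdot b_i .$$

Call a test *finite* if its cost (4) is finite, or equivalently if $\sum_i\delta_ib_i$ is integrable. A finite test exists by Section 2.2 and Theorem 1. The other tests have $\max_kr^u_k=\infty$ and do not affect (2). For a finite test $\delta$ and $\ell\in\Delta$,
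$$-(1+u)\sum_jf_j\le\min_i\ell\cdot b_i\le\ell\cdot\sum_i\delta_ib_i .$$
By dominated convergence, $h_u$ is finite and continuous on $\Delta$, so it has a maximum $\gamma$. Integrating the second inequality gives
$$h_u(\ell)\le\ell\cdot r^u(\delta)\le\max_kr^u_k(\delta),\tag{9}$$
and hence $\gamma\le\mathcal R(u)$.

Apply Lemma 1 to $a_i\triangleq b_i-\gamma f_0\cdot(1,\dots,1)$, with $F(y)=\{0,\dots,T\}$ and with every coordinate in $I$. Condition (5) holds by homogeneity, since $\int\phi_F(\ell)=h_u(\ell)-\gamma\le0$ on $\Delta$. The resulting deterministic test $\delta_i=\mathbb 1_{\{D=i\}}$ satisfies $r^u_k(\delta)\le\gamma$ for all $k$. Thus $\mathcal R(u)=\gamma$, and this test attains it.

**Part 2.** Clearing denominators in (4) shows that
$$\delta\text{ is feasible and }J(\delta,\hat{\mathbf X})\le u\iff\max_kr^u_k(\delta)\le0.\tag{10}$$
If $\mathcal R(u)\le0$, the test from Part 1 shows that $\mathcal P(\alpha,\beta)\le u$. Conversely, suppose that $\mathcal P(\alpha,\beta)\le u$. For every $\eta>0$, some feasible test has cost at most $u+\eta$, and therefore has $\max_kr^u_k\le\eta$. Hence $\mathcal R(u)\le0$.

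**Part 3.** For every finite test, each $r^u_k(\delta)$ is $1$-Lipschitz in $u$, so $\mathcal R$ is continuous. By Part 2, $\mathcal R$ is positive on $[0,u^*)$ and $\mathcal R(u^*)\le0$. This proves the claim when $u^*>0$. When $u^*=0$, use $\mathcal R(0)\ge0$, which holds because $c_0\ge0$.

**Part 4.** Let $\delta^*$ be an optimal test with positive denominators. Since $\beta>\beta^*(\alpha)$, some test has $\mathsf P_{\sf md}<\beta$ and $\mathsf P_{\sf fa}\le\alpha$. Mixing it with a small amount of the test that always decides $\mathsf H_0$ makes both inequalities strict. Replace the mixture by $\delta^*$ on the set $\{\max_ic_i>M\}$. The resulting test $\delta'$ is finite, and for large $M$ both inequalities remain strict.

Let $u>u^*$. The first $T+1$ entries of $r^u(\delta^*)$ are negative, and its last two are non-positive. All entries of $r^u(\delta')$ are finite, and its last two are negative. Hence all entries of $r^u((1-\theta)\delta^*+\theta\delta')$ are negative for small $\theta>0$, and $\mathcal R(u)<0$. ∎

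## Appendix D: Proof of Theorem 3

By Parts 1 and 3 of Theorem 2, $h_{u^*}(\ell)=\mathcal R(u^*)=0$, and some deterministic test has $\max_kr^{u^*}_k=0$. By (10), this test is optimal.

Now let $\delta$ be any optimal test. At $u=u^*$, the left side of (9) is zero, and the right side is non-positive by (10). Both inequalities in (9) are therefore equalities, and
$$0=\ell\cdot r^{u^*}(\delta)-h_{u^*}(\ell)=\int\sum_i\delta_i\Big(A_i-\min_jA_j\Big).$$
Each summand is non-negative. So for almost every $y$, $\delta_i(y)>0$ implies $A_i(y)=\min_jA_j(y)$. In particular, the deterministic optimal test has the form (6) after a change on a null set. If the minimizer is almost surely unique, every optimal test agrees with it almost surely. ∎

**Remark 1.** One may instead admit only tests whose denominators in (4) are all positive. Whenever this restricted problem has a minimizer $\delta^\circ$ of finite cost $u$, Theorem 3 holds for it with $u$ in place of $u^*$.

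Indeed, $\mathcal R(u)\le0$ by (10). A test with all $r^u_k<0$ would be admitted, feasible, and of smaller cost, so $\mathcal R(u)=0$. The equality argument above then applies to every minimizer.

To obtain a deterministic minimizer, set $p_k\triangleq\int\delta^\circ_kf_k>0$ and append to each $b_i$ the coordinates $p_kf_0-\mathbb 1_{\{i=k\}}f_k$, for $0\le k\le T$. Comparison with $\delta^\circ$, as in (9), verifies (5) for the extended vectors with every coordinate in $I$. Lemma 1 gives a deterministic test with $\max_kr^u_k\le0$ and $\int\delta_kf_k\ge p_k$ for all $k$.
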